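\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Capacity of Gaussian Multiaccess Channels with Several Informed Encoders and Strong Uninformed Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
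We study a Gaussian multiaccess channel (MAC) with independent messages, noise variance $N$, and an additive Gaussian state of variance $Q$. The state is non-causally known to $K$ encoders, with powers $P_1,\ldots,P_K$, and is unknown to $L$ further encoders and to the decoder. Let $\Pi=(\sum_{k=1}^K\sqrt{P_k})^2$. We determine the capacity region for all $K$ and $L$, provided that $Q>\Pi$ and every uninformed encoder has power at least $(N+\Pi)\bigl(1+(N+\Pi)/(\sqrt Q-\sqrt\Pi)^2\bigr)$. In the optimal scheme, all informed encoders compute one additional dirty paper codeword, which carries no message, and transmit it coherently.

As $Q\to\infty$, the region becomes that of a state-free $K$-encoder MAC with a common message, with the total rate of the uninformed encoders in place of the common rate. A beamforming gain thus goes to messages that no informed encoder knows. We show that this description holds if and only if every uninformed encoder has power at least $N+\Pi$. For arbitrary powers and state variance we do not obtain the exact region, but our bounds are within $0.42$ bit in total rate, regardless of $K$ and $L$. We also find the capacity region of the binary noiseless MAC with one informed encoder and a state of arbitrary bias.
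\end{abstract}

\section{Introduction}\label{sec:intro}
Several encoders send independent messages to one decoder over a multiaccess channel (MAC) that depends on a random state. The \emph{informed} encoders see the whole state sequence before they transmit. The \emph{uninformed} encoders and the decoder do not see it. There is no feedback, and the encoders cannot communicate with one another. Our main object is the Gaussian channel
\begin{equation}\label{eq:channel}
Y=\sum_{k\in\cK}X_k+\sum_{l\in\cL}X_l+S+Z,\qquad S\sim\cN(0,Q),\quad Z\sim\cN(0,N),
\end{equation}
where $\cK$ is a set of $K$ informed encoders and $\cL$ is a set of $L$ uninformed encoders. We ask how much a group of informed encoders can do for the uninformed ones, and what this costs them in rate.

\subsection{Motivation}
Kotagiri and Laneman \cite{KL} introduced this model with information embedding and cognitive radio in mind. In the latter application the state is a primary signal, and only some of the secondary users are able to learn it. They analyzed $K=L=1$. For more encoders, they suggested that each informed encoder apply generalized dirty paper coding (GDPC), that is, subtract part of the state and precode against the remainder.

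A second informed encoder, however, creates a possibility that is absent when $K=1$. The signal that helps an uninformed encoder needs to depend only on the state, so all informed encoders can compute the same one, and their contributions then add in amplitude. For linear subtraction of the state this is evident, but linear subtraction is useless when $Q$ is large. We show that the same gain is available for dirty paper coding (DPC), where it persists for all $Q$.

\subsection{Background}
The single-user capacity with non-causal state at the encoder is due to Gel'fand and Pinsker \cite{GP}. Costa \cite{Costa} showed that additive Gaussian state then causes no loss, and this remains true for the Gaussian MAC if every encoder is informed \cite{GP2,KSS}.

For $K=L=1$, let $P_1$ and $P_2$ be the powers of the informed and the uninformed encoder. Inner bounds, and an outer bound for $Q\to\infty$, appear in \cite{KL}. For $Q\to\infty$, Philosof, Zamir, Erez, and Khisti \cite{PZEK} find the largest rate of the uninformed encoder when $|P_1-P_2|\ge N$, and approximate it within $0.085$ bit otherwise. For finite $Q$, Yang, Liang, Shamai, and Poor \cite{YLSP} determine the sum capacity and the corner points, and the entire region whenever the uninformed encoder alone can attain the sum capacity. Their work is the closest to ours, and our Theorems~\ref{thm:outer} and~\ref{thm:capacity} are not new for $K=L=1$.

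An informed encoder without a message is called a helper \cite{MK}. Sun \emph{et al.} \cite{SDLKS} combine state subtraction with single-bin DPC at one helper that serves one or two users. Somekh-Baruch, Shamai, and Verd\'u \cite{SSV} solve the case in which the informed encoder knows both messages. Wang \cite{Wang} obtains a bounded-gap result for many users and independent states, each known to exactly one encoder. We know of no earlier capacity region for \eqref{eq:channel} with $K\ge2$ and $L\ge1$.

Coherent transmission of a message known to several encoders is classical \cite{SW,BLW}. Lapidoth and Steinberg \cite{LS} showed that a common state known strictly causally also lets encoders with independent messages cooperate, by jointly sending a description of past states.

\subsection{Main Contributions and Organization of the Paper}
We add to the system a \emph{virtual} informed encoder that has no message and is simulated by all informed encoders (Theorem~\ref{thm:inner}). Let $\Pi=(\sum_{k\in\cK}\sqrt{P_k})^2$. For the channel \eqref{eq:channel} we prove the following, for all $K,L\ge1$.
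\begin{itemize}
\item If $Q>\Pi$ and every uninformed encoder meets the power threshold \eqref{eq:threshold}, this scheme achieves the capacity region (Theorem~\ref{thm:capacity}).
\item For all powers and all $Q$, every point of our outer bound becomes achievable after the rates are lowered by at most $\log_2(4/3)<0.42$ bit, summed over all encoders (Theorem~\ref{thm:gap}).
\item For $Q\to\infty$, the total rate is at most $\frac12\log(1+\Pi/N)$. For all powers, we determine exactly which rate tuples attain this value (Theorem~\ref{thm:face}).
\item For $Q\to\infty$, the capacity region equals that of a state-free MAC with a common message if and only if every uninformed encoder has power at least $N+\Pi$ (Theorem~\ref{thm:strong}).
\end{itemize}
The last two results need a converse that goes beyond single-letter bounds. It rests on Lemma~\ref{lem:rigid}, which shows that any nearly optimal use of the informed encoders' power leaves additional Gaussian noise for the uninformed encoders. We also settle the binary noiseless example of \cite{KL}, whose capacity region was found there only for a uniform state (Theorem~\ref{thm:binary}).

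Section~\ref{sec:notation} fixes notation. Section~\ref{sec:dm} contains the general inner bound and the binary example. Section~\ref{sec:gauss} treats the Gaussian channel, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Notations and Definitions}\label{sec:notation}
Let $\cK=\{1,\ldots,K\}$ and $\cL=\{K+1,\ldots,K+L\}$, with $K,L\ge1$. For numbers $r_i$ we write $r(\cJ)=\sum_{i\in\cJ}r_i$, and for random variables $V_i$ we write $V_\cJ=(V_i)_{i\in\cJ}$. Logarithms are to base $2$ unless stated otherwise, and $\sC(x)=\frac12\log(1+x)$. For random vectors in $\mathbb R^n$ we put
\[
\ip{A}{B}=\tfrac1n\E[A^{\mathsf T}B],\qquad \|A\|^2=\ip AA .
\]

The channel $p(y|x_\cK,x_\cL,s)$ is memoryless and the state is i.i.d. The messages $M_i$ are uniform on $\{1,\ldots,\lceil2^{nR_i}\rceil\}$ and are independent of each other and of $S^n$.

\begin{definition}
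A code of length $n$ consists of encoding functions $X_k^n=f_k(M_k,S^n)$ for $k\in\cK$ and $X_l^n=f_l(M_l)$ for $l\in\cL$, and a decoder that estimates all messages from $Y^n$. Every input sequence of encoder $i$ must have cost at most $nP_i$, where $P_i>0$.
\end{definition}

The cost of a sequence is the sum of nonnegative symbol costs, and each input alphabet has a symbol of cost zero. The cost of $x$ is $x^2$ in both the Gaussian and the binary case. Our converses use only the expected cost.

\begin{definition}
A rate tuple $R$ is achievable if there is a sequence of codes with these rates whose average error probability tends to zero. The capacity region is the closure of the set of achievable tuples. For the channel \eqref{eq:channel} it is denoted by $\cC(Q)$.
\end{definition}

All rate tuples below are nonnegative.

\section{Discrete Memoryless Case}\label{sec:dm}

\subsection{Inner Bound for the Capacity Region}
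The virtual encoder has index $0$ and rate $R_0=0$. Let $\cI=\{0\}\cup\cK\cup\cL$ and $\cJ^c=\cI\setminus\cJ$.

\begin{definition}
A joint distribution is \emph{admissible} if it has the form
\[
p(t)\,p(s)\prod_{i\in\{0\}\cup\cK}p(v_i|s,t)\prod_{l\in\cL}p(v_l|t)\;p(y|x_\cK,x_\cL,s),
\]
where $T$ is finite, $X_k$ is a function of $(V_0,V_k,S,T)$ for $k\in\cK$, $X_l=V_l$ for $l\in\cL$, and the expected cost of each $X_i$ is less than $P_i$.
\end{definition}

\begin{theorem}\label{thm:inner}
A tuple $R$ is achievable if, for some admissible distribution,
\begin{equation}\label{eq:f}
R(\cJ)<f(\cJ):=I(V_\cJ;Y|V_{\cJ^c},T)-I(V_\cJ;S|V_{\cJ^c},T)
\quad\text{for all nonempty }\cJ\subseteq\cI .
\end{equation}
Indices with constant $V_i$ and $R_i=0$ may be deleted from $\cI$. The result holds for finite alphabets, and also when $(V_\cI,S,Y)$ is a nonsingular Gaussian vector and $T$ is constant.
\end{theorem}

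\pf See Appendix~\ref{app:inner}.\epf

\noindent\textit{Remarks:}
\begin{itemize}
\item For $K=L=1$ and constant $V_0$, this is \cite[Theorem 1]{KL}. The new element is that the same $V_0$ enters every informed input.
\item The $V_i$ are conditionally independent given $(S,T)$, so
\begin{equation}\label{eq:fent}
f(\cJ)=\sum_{i\in\cJ}H(V_i|S,T)-H(V_\cI|Y,T)+H(V_{\cJ^c}|Y,T),
\end{equation}
with differential entropies in the Gaussian case. Hence $f$ is submodular and $f(\emptyset)=0$.
\end{itemize}

\subsection{Binary Noiseless Example}
Let $K=1$ and $Y=X_1\oplus S\oplus\bigoplus_{l\in\cL}X_l$, where $S$ is Bernoulli$(q)$. For $\cB\subseteq\cL$ write $X^\oplus_\cB=\bigoplus_{l\in\cB}X_l$, and let $U=X_1\oplus S$.

\begin{theorem}\label{thm:binary}
For every $q$ and $L$, the capacity region is the set of $R$ such that, for all $\cB\subseteq\cL$,
\begin{subequations}\label{eq:binary}
\begin{align}
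R(\cB)&\le H(X^\oplus_\cB|T),\\
R_1+R(\cB)&\le H(U\oplus X^\oplus_\cB|T)-I(U;S|T),
\end{align}
\end{subequations}
for some $p(t)p(s)p(x_1|s,t)\prod_l p(x_l|t)$ with $\E X_i\le P_i$ for all $i$, where $T$ takes at most $2^{L+1}+L+1$ values.
\end{theorem}

\pf Take $V_0$ constant and $V_1=U$ in Theorem~\ref{thm:inner}. Then $f(\cB)$ and $f(\{1\}\cup\cB)$ are the right sides of \eqref{eq:binary}. An arbitrarily small change of the distribution makes the cost constraints strict and makes $f$ positive on nonempty sets. Achievability follows by closure.

For the converse, give the decoder all messages other than those being bounded. Fano's inequality yields
\[
nR(\cB)\le H\bigl((X^\oplus_\cB)^n\bigr)+o(n),\qquad
n(R_1+R(\cB))\le H\bigl((U\oplus X^\oplus_\cB)^n\bigr)-H(U^n|M_1)+o(n).
\]
Since $S^n$ is i.i.d.\ and independent of $M_1$,
\[
H(U^n|M_1)\ge I(U^n;S^n|M_1)\ge I(U^n;S^n)\ge\sum_{j=1}^nI(U_j;S_j).
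\]
Bound the other two entropies by sums of marginal entropies, and let $T$ be uniform on the time indices. Carath\'eodory's theorem, applied to the $2^{L+1}-1$ nontrivial bounds and the $L+1$ costs, limits the alphabet of $T$. Compactness then lets us pass to the limit in $n$.\epf

For $L=1$, the inner bound of \cite[Theorem 1]{KL} is therefore tight for every $q$, provided that its time-sharing variable is kept and the costs are averaged over it.

\section{Gaussian Memoryless Case}\label{sec:gauss}
We now consider \eqref{eq:channel} with $Q,N>0$. Recall that $\Pi=(\sum_{k\in\cK}\sqrt{P_k})^2$.

\subsection{Inner and Outer Bounds on the Capacity Region}

\begin{definition}\label{def:split}
A \emph{power split} is a family $(a_k,b_k,p_k)_{k\in\cK}$ with $a_k\in\mathbb R$, $b_k,p_k\ge0$, and $a_k^2+b_k^2+p_k\le P_k$. For a given split, let
\[
p_0=\Bigl(\sum_{k\in\cK}b_k\Bigr)^2,\qquad \pi=p_0+p(\cK),\qquad m=N+\pi,\qquad
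Q_r=\Bigl(\sqrt Q-\sum_{k\in\cK}a_k\Bigr)^2 .
\]
Let $\cR^o$ be the union, over all power splits, of the sets of $R$ that satisfy
\begin{subequations}\label{eq:outer}
\begin{align}
R(\cA)+R(\cB)&\le \sC\left(\frac{p(\cA)+P(\cB)}{N}\right),\label{eq:outera}\\
R(\cK)+R(\cB)&\le \sC\left(\frac{\pi}{N}\right)+\sC\left(\frac{P(\cB)}{m+Q_r}\right)\label{eq:outerb}
\end{align}
\end{subequations}
for all $\cA\subseteq\cK$ and $\cB\subseteq\cL$.
\end{definition}

In the scheme below, encoder $k$ spends power $a_k^2$ on subtracting the state, $b_k^2$ on the virtual encoder, and $p_k$ on its own message. The remaining state has variance $Q_r$, and the virtual encoder is received with power $p_0$. Every split satisfies
\begin{equation}\label{eq:piPi}
\pi\le\sum_{k\in\cK}P_k+\sum_{j\ne k}b_jb_k\le\Pi,\qquad \Bigl|\sum_{k\in\cK}a_k\Bigr|\le\sqrt\Pi .
\end{equation}

\begin{theorem}\label{thm:outer}
For all powers and all $Q$, we have $\cC(Q)\subseteq\cR^o$.
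\end{theorem}

\pf See Appendix~\ref{app:outer}.\epf

\begin{definition}
For a split with $\pi>0$ and for $\alpha\in\mathbb R$, put $\Delta=\pi Q_r(1-\alpha)^2+N(\pi+\alpha^2Q_r)$ and
\begin{gather*}
G_0(x)=1+\frac{x(\pi+\alpha^2Q_r)}{\Delta},\qquad
G_1(x)=\frac{\pi(m+Q_r+x)}{\Delta},\\
G(w,x)=\Bigl(1-\frac w\pi\Bigr)G_0(x)+\frac w\pi\,G_1(x).
\end{gather*}
\end{definition}

\begin{proposition}\label{prop:inner}
Fix a split with $\pi>0$ and an $\alpha$ with $G_1(0)>1$. Suppose that $R_k=0$ whenever $p_k=0$, and that
\begin{equation}\label{eq:ginner}
R(\cA)+R(\cB)\le\tfrac12\log G\bigl(p(\cA),P(\cB)\bigr)
\quad\text{for all }\cA\subseteq\{0\}\cup\cK,\ \cB\subseteq\cL .
\end{equation}
Then $R\in\cC(Q)$. For a split with $\pi=0$, the region $\cC(Q)$ contains every $R$ with $R(\cK)=0$ and $R(\cB)\le\sC(P(\cB)/(N+Q_r))$ for all $\cB\subseteq\cL$.
\end{proposition}

\pf Let $S_r=(1-\sum_ka_k/\sqrt Q)S$, which has variance $Q_r$. Take $\tilde X_i\sim\cN(0,p_i)$ for $i\in\{0\}\cup\cK$ and $X_l\sim\cN(0,P_l)$ for $l\in\cL$, all independent of each other and of $S$. Let
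\[
X_k=-\frac{a_k}{\sqrt Q}S+\frac{b_k}{\sqrt{p_0}}\tilde X_0+\tilde X_k,\qquad k\in\cK,
\]
where the middle term is absent if $p_0=0$. Then $\E X_k^2\le P_k$ and
\[
Y=S_r+\sum_{i=0}^K\tilde X_i+\sum_{l\in\cL}X_l+Z.
\]
If $\pi=0$, this is an ordinary Gaussian MAC with noise variance $N+Q_r$. Otherwise put $\beta=\alpha/\pi$ and $V_i=\tilde X_i+\beta p_iS_r$, and delete the indices with $p_i=0$.

Let $\cJ=\cA\cup\cB$, $w=p(\cA)$, $u=\pi-w$, and $x=P(\cB)$. Then
\[
\operatorname{Var}(S|V_{\cJ^c})=\frac{Q}{1+\beta^2uQ_r},\qquad
\operatorname{Var}(Y|V_{\cJ^c})=N+w+x+\frac{(1-\beta u)^2Q_r}{1+\beta^2uQ_r}.
\]
The case $\cJ=\emptyset$ gives the variances conditioned on $V_\cI$. Therefore
\[
2^{2f(\cJ)}=\frac{(N+\pi-u+x)(1+\beta^2uQ_r)+(1-\beta u)^2Q_r}{N(1+\beta^2\pi Q_r)+(1-\beta\pi)^2Q_r}.
\]
The terms in $u^2$ cancel, so the right side is affine in $u$. It equals $G_0(x)$ at $u=\pi$ and $G_1(x)$ at $u=0$. Thus $f(\cJ)=\frac12\log G(w,x)$, which is positive for nonempty $\cJ$ because $G_1(0)>1$.

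Finally, multiply all $a_k$, $b_k$, $\sqrt{p_k}$, and $\sqrt{P_l}$ by a factor slightly below one, and lower the rates slightly. Since $f$ is continuous in the parameters, Theorem~\ref{thm:inner} and closure complete the proof.\epf

\subsection{Capacity Results}
The following is our main result.

\begin{theorem}\label{thm:capacity}
Suppose that $Q>\Pi$ and
\begin{equation}\label{eq:threshold}
P_l\ge(N+\Pi)\left(1+\frac{N+\Pi}{(\sqrt Q-\sqrt\Pi)^2}\right)\quad\text{for every }l\in\cL .
\end{equation}
Then $\cC(Q)=\cR^o$. This region is the union, over all power splits, of the sets of $R$ that satisfy
\begin{subequations}\label{eq:cap}
\begin{align}
R(\cA)&\le\sC\left(\frac{p(\cA)}N\right),&&\cA\subseteq\cK,\label{eq:capa}\\
R(\cK)+R(\cB)&\le\sC\left(\frac\pi N\right)+\sC\left(\frac{P(\cB)}{N+\pi+Q_r}\right),&&\cB\subseteq\cL .\label{eq:capb}
\end{align}
\end{subequations}
\end{theorem}

\pf The inequalities \eqref{eq:cap} are among those in \eqref{eq:outer}. By Theorem~\ref{thm:outer}, it suffices to show that any $R$ satisfying \eqref{eq:cap} for some split is in $\cC(Q)$. If $\pi=0$, this is the last statement of Proposition~\ref{prop:inner}. Otherwise take Costa's coefficient $\alpha=\pi/m$. Then $\Delta=N\pi(m+Q_r)/m$, and
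\begin{equation}\label{eq:costa}
G_0(x)=1+\frac{x(m^2+\pi Q_r)}{Nm(m+Q_r)},\qquad
G_1(x)=\frac mN\Bigl(1+\frac{x}{m+Q_r}\Bigr).
\end{equation}
In particular $G_1(0)>1$ and $G(w,0)=1+w/N$. So \eqref{eq:capa} implies \eqref{eq:ginner} for $\cB=\emptyset$, and it forces $R_k=0$ when $p_k=0$.

Let $\cB\ne\emptyset$ and $x=P(\cB)$. From \eqref{eq:costa},
\[
G_0(x)-G_1(x)=\frac\pi N\left(\frac{xQ_r}{m(m+Q_r)}-1\right).
\]
By \eqref{eq:piPi}, $m\le N+\Pi$ and $Q_r\ge(\sqrt Q-\sqrt\Pi)^2$. Hence \eqref{eq:threshold} gives $x\ge m(1+m/Q_r)$, and so $G(w,x)\ge G_1(x)$ for all $w\in[0,\pi]$. Since $\frac12\log G_1(x)$ is the right side of \eqref{eq:capb} and $R(\cA)\le R(\cK)$, inequality \eqref{eq:ginner} holds for these $\cB$ as well.\epf

Without condition \eqref{eq:threshold}, the two bounds remain close.

\begin{theorem}\label{thm:gap}
For all $K$, $L$, $Q$, $N$, and all powers, and for every $R\in\cR^o$, there is an $\tilde R\in\cC(Q)$ with $\tilde R_i\le R_i$ for all $i$ and
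\[
\sum_{i\in\cK\cup\cL}(R_i-\tilde R_i)\le\log\tfrac43<0.42\text{ bit}.
\]
\end{theorem}

\pf We use the following result of Edmonds \cite{Edmonds}. If $f$ is a nonnegative submodular function on the subsets of a finite set $\cI$, with $f(\emptyset)=0$, and if $R\ge0$, then
\begin{equation}\label{eq:edmonds}
\max\bigl\{\tilde R(\cI):0\le\tilde R\le R,\ \tilde R(\cJ)\le f(\cJ)\ \forall\cJ\bigr\}
=R(\cI)-\max_{\cJ\subseteq\cI}\bigl[R(\cJ)-f(\cJ)\bigr].
\end{equation}
Scale the channel so that $N=1$, and fix a split for which $R$ satisfies \eqref{eq:outer}.

Suppose first that $\pi<1/3$. Keep the $a_k$, set all $b_k$ and $p_k$ to zero, and give the informed encoders rate zero. With $f(\cB)=\sC(P(\cB)/(1+Q_r))$, inequality \eqref{eq:outerb} gives $R(\cB)-f(\cB)\le\sC(1/3)-R(\cK)$ for all $\cB\subseteq\cL$. By Proposition~\ref{prop:inner} and \eqref{eq:edmonds} on the set $\cL$, the total loss is at most $\sC(1/3)$.

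Now suppose that $\pi\ge1/3$. Take $\alpha=\sqrt{\pi/m}$ and let
\[
c=1+\frac{\pi(1-\alpha)^2}{\alpha^2}=1+(\sqrt{1+\pi}-\sqrt\pi)^2\le\tfrac43\le m .
\]
Then $\Delta=\pi+c\alpha^2Q_r=\pi(m+cQ_r)/m$. Consequently $G_1(0)=m(m+Q_r)/(m+cQ_r)>1$ and
\[
G_0(x)\ge\frac{1+x}{c},\qquad G_1(x)\ge\frac{\Omega}{c},\qquad\text{where }
\Omega=\frac{m(m+Q_r+x)}{m+Q_r}>\pi .
\]
Let $\cJ=\cA\cup\cB$, $w=p(\cA)$, $x=P(\cB)$, $t=w/\pi$, and $z=(1+x)/\Omega$. The outer bound and the last display give
\[
2^{2R(\cJ)}\le\min\{1+w+x,\Omega\}\le\Omega\min\{z+t,1\},\qquad
G(w,x)\ge\tfrac34\,\Omega\,(z+t-zt).
\]
We claim that $z+t-zt\ge\frac34\min\{z+t,1\}$. If $z+t\le1$, then $zt\le(z+t)/4$. If $z+t>1$, then $(1-z)(1-t)\le1/4$, because $0\le t\le 1$. This proves the claim.

It follows that $R(\cJ)-\frac12\log G(w,x)\le\log\frac43$ for every $\cJ$. The function $\frac12\log G$ is nonnegative, and it is submodular by \eqref{eq:fent}. Apply \eqref{eq:edmonds} and Proposition~\ref{prop:inner}.\epf

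\subsection{Asymptotic Analysis}
Let $\cC_\infty=\bigcap_{Q>0}\cC(Q)$ be the set of rate tuples that remain in the capacity region however strong the state is.

\begin{definition}
Let $\cR_\infty$ be the union, over $0\le p_k\le P_k$, $k\in\cK$, of the sets of $R$ that satisfy
\begin{subequations}\label{eq:inf}
\begin{align}
R(\cA)&\le\sC\left(\frac{p(\cA)}N\right),\qquad\cA\subseteq\cK,\label{eq:infa}\\
R(\cK)+R(\cL)&\le\sC\left(\frac{p(\cK)+\bigl(\sum_{k\in\cK}\sqrt{P_k-p_k}\bigr)^2}{N}\right).\label{eq:infb}
\end{align}
\end{subequations}
\end{definition}

This is the region of a state-free Gaussian MAC in which the $K$ informed encoders send their own messages together with a common message of rate $R(\cL)$; see \cite{SW,BLW} for two encoders. For all powers,
\begin{equation}\label{eq:infouter}
\cC_\infty\subseteq\cR_\infty .
\end{equation}
To see this, apply Theorem~\ref{thm:outer} along a sequence $Q\to\infty$ for which the splits converge. By \eqref{eq:piPi}, $Q_r\to\infty$, and we always have $b_k\le\sqrt{P_k-p_k}$. In particular, no tuple in $\cC_\infty$ has total rate above $\sC(\Pi/N)$. The next theorem identifies the tuples that reach this value, with no condition on the powers.

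\begin{theorem}\label{thm:face}
Let $R(\cK)+R(\cL)=\sC(\Pi/N)$. Then $R\in\cC_\infty$ if and only if
\begin{equation}\label{eq:face}
R(\cB)\le\sC\left(\frac{\Pi}{N+\Pi}\cdot\frac{P(\cB)}{N}\right)\quad\text{for all }\cB\subseteq\cL
\end{equation}
and, in case $K\ge2$, also $R(\cK)=0$.
\end{theorem}

\pf For a split with all $a_k=0$ and $\pi>0$, and for every $Q$, \eqref{eq:costa} gives
\begin{equation}\label{eq:uniform}
G_0(x)\ge1+\frac{\pi x}{Nm},\qquad G_1(x)\ge\frac mN .
\end{equation}
If $K\ge2$, take $b_k=\sqrt{P_k}$ and $p_k=0$. If $K=1$, take $b_1=0$ and $p_1=P_1$. In both cases $\pi=\Pi$ and $p(\cA)\in\{0,\pi\}$, so sufficiency follows from \eqref{eq:uniform} and Proposition~\ref{prop:inner}.

For necessity, \eqref{eq:infouter} requires $\pi=\Pi$. If $K\ge2$, equality in \eqref{eq:piPi} forces $b_k^2=P_k$ and $p_k=0$ for every $k$, so $R(\cK)=0$. The necessity of \eqref{eq:face} is proved in Appendix~\ref{app:face}.\epf

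\begin{theorem}\label{thm:strong}
We have $\cC_\infty=\cR_\infty$ if and only if $P_l\ge N+\Pi$ for every $l\in\cL$.
\end{theorem}

\pf Suppose that the condition holds and that $R$ satisfies \eqref{eq:inf}. Use the split with $a_k=0$ and $b_k=\sqrt{P_k-p_k}$, for which $\pi>0$, and take $\alpha=\pi/m$. For $\cB=\emptyset$, \eqref{eq:ginner} follows from \eqref{eq:infa}. For $\cB\neq\emptyset$ we have $P(\cB)\ge m$, so \eqref{eq:uniform} gives $G\ge m/N$, and \eqref{eq:ginner} follows from \eqref{eq:infb}. Thus $R\in\cC(Q)$ for every $Q$, and \eqref{eq:infouter} gives equality of the regions.

Conversely, $\cR_\infty$ contains the tuple with $R_l=\sC(\Pi/N)$ and all other rates zero. By \eqref{eq:face} with $\cB=\{l\}$, this tuple is in $\cC_\infty$ only if $P_l\ge N+\Pi$.\epf

\noindent\textit{Remarks:}
\begin{itemize}
\item For $K\ge2$, Theorem~\ref{thm:face} shows that the largest total rate in $\cC_\infty$ equals $\sC(\Pi/N)$ if and only if $P(\cL)\ge N+\Pi$. On their own, the informed encoders can reach only $\sC(P(\cK)/N)$. Adding uninformed encoders can therefore raise the sum capacity under an arbitrarily strong state. This cannot happen for $K=1$.
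\item For $K=L=1$, the sum-capacity face of $\cC_\infty$ consists of exactly those points of total rate $\sC(P_1/N)$ that have $R_2\le\sC\bigl(P_1P_2/(N(N+P_1))\bigr)$. Hence the outer bound of \cite[Proposition 3]{KL} is the capacity region if and only if $P_2\ge P_1+N$. Achievability is known in this case \cite{KL,PZEK}. The corresponding threshold for finite $Q$ is identified in \cite[eq.~(62)]{YLSP} by comparing the inner and outer bounds there. Our converse shows that for $Q\to\infty$ no code extends the face beyond it.
\end{itemize}

With many informed encoders the state does little harm, even if the uninformed encoders are weak.

\begin{corollary}\label{cor:many}
Suppose that $\gamma=(N+P(\cK)+P(\cL))/\Pi<1$. Then $\cC_\infty$ contains the capacity region of the state-free MAC with powers $(1-\gamma)P_k$ for $k\in\cK$ and $P_l$ for $l\in\cL$.
\end{corollary}

\pf Use the inputs from the proof of Proposition~\ref{prop:inner} with $a_k=0$, $b_k^2=\gamma P_k$, and $p_k=(1-\gamma)P_k$, so that $p_0=N+P(\cK)+P(\cL)$. Take $V_0=\tilde X_0+S$ and $V_k=\tilde X_k$. For $\cA\subseteq\cK$ and $\cB\subseteq\cL$, let $y=p(\cA)+P(\cB)$. Then $f(\cA\cup\cB)=\sC(y/N)$ and
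\[
f(\{0\}\cup\cA\cup\cB)=\frac12\log\frac{p_0(p_0+Q+N+y)}{N(p_0+Q)}>\frac12\log\frac{p_0}N\ge\sC(y/N).
\]
Apply Theorem~\ref{thm:inner} and take the closure.\epf

If $N$, $P(\cK)$, and $P(\cL)$ are fixed and the informed encoders have equal powers, then $\gamma=O(1/K)$. The loss due to the state thus vanishes as $K\to\infty$, uniformly in $Q$.

\subsection{Numerical Example}
Let $N=1$, and consider four informed encoders of power $1$ and one uninformed encoder of power $20$. Then $\Pi=16$, and Theorem~\ref{thm:capacity} applies for all $Q\ge191$.

Suppose that the informed encoders share a total rate $\sC(r)$ equally, where $0\le r\le4$. In \eqref{eq:infb} the best choice is $p_k=r/4$. By Theorem~\ref{thm:strong}, the largest rate of the uninformed encoder in $\cC_\infty$ is $\frac12\log\frac{17-3r}{1+r}$. If the informed encoders precode separately, that is, with all $b_k=0$, then \eqref{eq:outerb} limits this rate to $\frac12\log\frac{5}{1+r}$ as $Q\to\infty$. The table lists both values in bits.
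\begin{center}
\begin{tabular}{l|cccc}
Total rate of the informed encoders & $0$ & $0.50$ & $1.00$ & $1.16$\\\hline
Largest rate of the uninformed encoder & $2.04$ & $1.40$ & $0.50$ & $0$\\
Limit under separate precoding & $1.16$ & $0.66$ & $0.16$ & $0$
\end{tabular}
\end{center}
More generally, with $K$ informed encoders of power $P$ and with $P(\cL)\ge N+K^2P$, the gain in total rate is $\sC(K^2P/N)-\sC(KP/N)$, which grows like $\frac12\log K$.

\section{Conclusions}\label{sec:concl}
Encoders that share a state can simulate an additional dirty paper encoder and transmit its signal coherently. For the Gaussian MAC, this achieves the capacity region with any numbers of informed and uninformed encoders, if $Q>\Pi$ and the uninformed encoders satisfy \eqref{eq:threshold}. For $Q\to\infty$ the region is that of a MAC with a common message, and the threshold $N+\Pi$ for this statement cannot be lowered.

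We have not determined the exact region below the threshold, even for $K=L=1$. There our results are the $0.42$-bit approximation and, for $Q\to\infty$, the exact set of tuples with total rate $\sC(\Pi/N)$. We do not claim that \eqref{eq:threshold} is necessary for finite $Q$.

\appendices

\section{Proof of Theorem~\ref{thm:inner}}\label{app:inner}
We combine Gel'fand--Pinsker binning with the likelihood encoder and the soft-covering argument of \cite{SCP}. In the Gaussian case, $p$ denotes densities and $H$ denotes differential entropy. Fix a small $\epsilon>0$.

\subsection{Encoding and Decoding}
Draw $T^n$ i.i.d.\ and reveal it to all terminals. For $i\in\{0\}\cup\cK$, let $r_i=I(V_i;S|T)$ and $J_i=\lceil2^{n(r_i+2\epsilon)}\rceil$. For $i\in\cL$, let $r_i=0$ and $J_i=1$. For each $i\in\cI$ and each of its messages, draw a bin of $J_i$ independent codewords from $\prod_jp(v_{i,j}|t_j)$. Index $0$ has a single bin.

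For $i\in\{0\}\cup\cK$, a codeword is selected from the bin of the message with probability proportional to
\[
\ell_i(v^n)=\prod_{j=1}^n\frac{p(v_j|S_j,T_j)}{p(v_j|T_j)},
\]
and uniformly if all these weights vanish. The selections use independent random seeds. The seed for index $0$ is shared, so all informed encoders select the same $V_0^n$. An uninformed encoder uses the only codeword in its bin. The inputs are formed symbol by symbol. An input sequence that violates its cost constraint is replaced by one of cost zero.

For nonempty $\cJ$, let $D_\cJ=\sum_{i\in\cJ}H(V_i|T)-H(V_\cJ|V_{\cJ^c},Y,T)$. The decoder looks for a unique tuple of codeword indices whose codewords satisfy
\begin{equation}\label{eq:test}
\prod_{j=1}^n\frac{p(v_{\cJ,j}|v_{\cJ^c,j},Y_j,T_j)}{\prod_{i\in\cJ}p(v_{i,j}|T_j)}\ge2^{n(D_\cJ-\epsilon)}
\quad\text{for all nonempty }\cJ\subseteq\cI,
\end{equation}
and outputs the corresponding messages.

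\subsection{Analysis of Probability of Error}
Condition on the messages. Consider a second experiment in which, for each $i\in\{0\}\cup\cK$, the selected position in the bin is uniform, the codeword in that position is drawn from $\prod_jp(v_{i,j}|S_j,T_j)$, and all other codewords are drawn as before.

Fix $i$, and let $\ell(1),\ldots,\ell(J_i)$ be the weights in its bin, with average $\bar\ell$. Take as reference measure the original law of $(T^n,S^n,\text{bin})$ times counting measure on the selected position $\jmath$. The two experiments have densities $\ell(\jmath)/(J_i\bar\ell)$ and $\ell(\jmath)/J_i$, so their $L^1$ distance is $\E|\bar\ell-1|$. Given $(S^n,T^n)$, the weights are i.i.d.\ with mean one. Split each weight according to whether it exceeds $2^{n(r_i+\epsilon)}$. Bounding the large parts by their mean and the small parts by their variance gives
\[
\E|\bar\ell-1|\le2\Pr\bigl[\log\ell_i(V_i^n)>n(r_i+\epsilon)\bigr]+\sqrt{2^{n(r_i+\epsilon)}/J_i},
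\]
where the probability refers to i.i.d.\ triples $(V_i,S,T)$. Both terms tend to zero. The bins and selections of different indices are conditionally independent given $(S^n,T^n)$, so the distance between the complete experiments is at most the sum of these distances. We may therefore work in the second experiment.

In that experiment, the selected codewords and $(S^n,T^n)$ are i.i.d.\ according to the admissible distribution. The cost constraints hold with probability tending to one, so we may ignore the replacement rule. The selected tuple then passes \eqref{eq:test} with probability tending to one, by the law of large numbers.

Now take a tuple of indices that differs from the selected one exactly on $\cJ$. Given $T^n$, its codewords with indices in $\cJ$ are independent of each other, of the selected codewords, and of $Y^n$. By Markov's inequality, it passes the test for $\cJ$ with probability at most $2^{-n(D_\cJ-\epsilon)}$. There are $O(2^{n(R(\cJ)+r(\cJ)+2|\cJ|\epsilon)})$ such tuples, and $D_\cJ-r(\cJ)=f(\cJ)$ by \eqref{eq:fent}. For small $\epsilon$, condition \eqref{eq:f} makes the union bound vanish. Fixing a good realization of $T^n$, the codebooks, and the seeds gives a deterministic code.\hfill$\blacksquare$

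\section{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
Fix a code. All signals below are vectors of length $n$, and we omit the superscript. The decoder can subtract the means of the uninformed inputs, so we assume that these means are zero.

For $k\in\cK$, define $a_k=-\ip{X_k}{S}/\sqrt Q$ and write
\[
X_k=-\frac{a_k}{\sqrt Q}S+B_k+D_k,\qquad D_k=X_k-\E[X_k|S].
\]
Then $B_k$ is a function of $S$ with $\ip{B_k}{S}=0$, and $D_k$ is orthogonal to every function of $S$. The messages are independent, so the $X_k$ are conditionally independent given $S$, and $\ip{D_j}{D_k}=0$ for $j\ne k$. With $b_k=\|B_k\|$ and $p_k=\|D_k\|^2$ we have $a_k^2+b_k^2+p_k=\|X_k\|^2\le P_k$. The code thus defines a power split.

Give the decoder $S$ and all messages outside $\cA\cup\cB$. By Fano's inequality and the maximum entropy property of the Gaussian distribution,
\[
n(R(\cA)+R(\cB))\le h\Bigl(\sum_{k\in\cA}D_k+\sum_{l\in\cB}X_l+Z\Bigr)-h(Z)+o(n)
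\le n\,\sC\left(\frac{p(\cA)+P(\cB)}N\right)+o(n).
\]

For \eqref{eq:outerb} we account for the information that the output carries about the state, as in \cite{SSV,YLSP}. Let
\[
W=S+\sum_{k\in\cK}X_k+Z=\Bigl(1-\frac{\sum_ka_k}{\sqrt Q}\Bigr)S+F,\qquad F=\sum_kB_k+\sum_kD_k+Z .
\]
We have $\ip FS=0$ and $m':=\|F\|^2=\|\sum_kB_k\|^2+p(\cK)+N\le m$. Give the decoder the messages in $\cL\setminus\cB$. Then
\[
n(R(\cK)+R(\cB))\le h\Bigl(W+\sum_{l\in\cB}X_l\Bigr)-h(W|M_\cK)+o(n).
\]
The first entropy is at most $\frac n2\log\bigl(2\pi e(Q_r+m'+P(\cB))\bigr)$, where $2\pi e$ denotes the usual constant. For the second,
\[
h(W|M_\cK)=h(Z)+I(S;W|M_\cK)\ge h(Z)+I(S;W)\ge h(Z)+\frac n2\log\frac{Q_r+m'}{m'} .
\]
The last step holds because $S$ is i.i.d.\ Gaussian and the best scalar multiple of $W$ estimates it with mean square error $Qm'/(Q_r+m')$ per symbol. Therefore
\[
R(\cK)+R(\cB)\le\frac12\log\left[\frac1N\Bigl(m'+\frac{m'P(\cB)}{m'+Q_r}\Bigr)\right]+o(1).
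\]
The right side increases with $m'$, and at $m'=m$ it is the right side of \eqref{eq:outerb}. The set of power splits is compact, so we may let $n\to\infty$ along a subsequence on which the splits converge. The same compactness shows that $\cR^o$ is closed.\hfill$\blacksquare$

\section{Converse for Theorem~\ref{thm:face}}\label{app:face}
In this appendix $N=1$ and logarithms are natural. We use three known facts about random vectors in $\mathbb R^n$ with finite second moments. Here $Z\sim\cN(0,I)$ is independent of $(A,A')$.
\begin{itemize}
\item[(F1)] The function $t\mapsto h(A+\sqrt tZ)$ is concave for $t>0$ \cite{CostaEPI}. By de Bruijn's identity, its derivative at $t=1$ is $\frac n2\|\rho\|^2$, where $\rho=-\E[Z|A+Z]$ is the score of $A+Z$. In particular $\|\rho\|\le1$.
\item[(F2)] If $D(P_A\|\cN(0,\tau I))\le n\epsilon$, then $A$ can be coupled with $G\sim\cN(0,\tau I)$ so that $\|A-G\|^2\le2\tau\epsilon$. This is Talagrand's inequality \cite{Talagrand}.
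\item[(F3)] $|h(A+Z)-h(A'+Z)|\le n\|A-A'\|$. This follows from the Euclidean HWI inequality $h(B')-h(B)\le\sqrt{J(B)\,\E|B-B'|^2}$ \cite[Ch.~20]{Villani}, since the Fisher information $J$ of $A+Z$ and of $A'+Z$ is at most $n$.
\end{itemize}
Conditional versions follow by averaging. The use of (F2) together with continuity of entropy in a converse is due to Polyanskiy and Wu \cite{PW}, and it was applied in \cite{YLSP} to the codeword of the uninformed encoder. We apply it instead to the conditional law of the state, and we iterate it along a Markov chain.

\begin{lemma}\label{lem:rigid}
For $P>0$ and $P'\ge0$, there is a function $\eta(\epsilon)$, depending only on $(P,P')$ and tending to zero as $\epsilon\to0$, with the following property. Let $M$, $S$, $X$, $Z$ be independent, where $M$ takes finitely many values, $S\sim\cN(0,QI)$, $Z\sim\cN(0,I)$, and $\|X\|^2\le P'$. Let $U$ be a function of $(M,S)$ with $\|U-S\|^2\le P$, and let $W=U+Z$. If
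\[
h(S)-h(W|M)\ge n(\sC(P)-\epsilon),
\]
then
\[
I(X;X+W|M)\le n\left[\sC\left(\frac{PP'}{1+P}\right)+\eta(\epsilon)\right].
\]
\end{lemma}

\pf Put $\tau=1+P$, $\lambda=P/\tau$, and $D=S-U$. Assume $\epsilon\le1$. The constants in $O(\cdot)$ depend only on $P$. We will show that $U$ is close to a vector that contains an independent Gaussian component of variance $1/P$.

\emph{Step 1: the score of $W$.} Let $W_t=U+\sqrt tZ$ and $\phi(t)=\frac1n[h(W_t|M)-h(S)]$. Since $U$ is a function of $(M,S)$, we have $h(S,W_t|M)=h(S)+h(\sqrt tZ)$. Hence
\begin{equation}\label{eq:phi}
-n\phi(t)=h(S|W_t,M)-h(\sqrt tZ)\le h(D-\sqrt tZ)-h(\sqrt tZ)\le n\,\sC(P/t).
\end{equation}
By hypothesis, $\phi(1)\le-\sC(P)+\epsilon$. Let $\rho=-\E[Z|W,M]$. Fact (F1), with $s=\sqrt\epsilon$, gives
\begin{equation}\label{eq:score}
\|\rho\|^2\ge\frac{2(\phi(1+s)-\phi(1))}{s}\ge\frac2s\Bigl[\sC(P)-\sC\Bigl(\frac P{1+s}\Bigr)-\epsilon\Bigr]\ge\lambda-O(\sqrt\epsilon).
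\end{equation}

\emph{Step 2: the state given $W$.} By the equality in \eqref{eq:phi} at $t=1$, we have $h(S-W|W,M)\ge\frac n2\log(2\pi e\tau)-n\epsilon$. Also $\|S-W\|^2\le\tau$. The conditional law of $S-W$ given $(W,M)$ therefore has average relative entropy at most $n\epsilon$ with respect to $\cN(0,\tau I)$. Applying (F2) conditionally, we obtain a vector $G\sim\cN(0,\tau I)$, independent of $(W,M)$, such that
\begin{equation}\label{eq:G}
\|S-W-G\|^2\le2\tau\epsilon .
\end{equation}
Since $\ip G\rho=0$ and $\|\rho\|\le1$, it follows that $|\ip{S-W}{\rho}|\le\sqrt{2\tau\epsilon}$.

\emph{Step 3: a vector determined by $S$ and nearly determined by $W$.} Let
\[
V=U-D/P,\qquad \hat V=W+\rho/\lambda .
\]
The first is a function of $(M,S)$, and the second is a function of $(M,W)$. We have $\lambda(\hat V-V)=\lambda Z+D/\tau+\rho$. Using $\ip ZD=0$, $\ip Z\rho=-\|\rho\|^2$, $D=(S-W)+Z$, and $\lambda+1/\tau=1$, we get
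\[
\lambda^2\|\hat V-V\|^2=\lambda^2+\frac{\|D\|^2}{\tau^2}-\|\rho\|^2+\frac2\tau\ip{S-W}{\rho}.
\]
Since $\lambda^2+P/\tau^2=\lambda$, inequality \eqref{eq:score} and Step 2 give $\delta:=\|\hat V-V\|=O(\epsilon^{1/4})$.

\emph{Step 4: iteration.} Let $(M,W_0)$ have the law of $(M,W)$. For $j=1,2,\ldots$, given the past, draw $(S_j,G_j)$ from the conditional law of $(S,G)$ given $(M,W)=(M,W_{j-1})$. Let $U_j$ and $V_j$ be the values of $U$ and $V$ at $(M,S_j)$. Put $W_j=U_j+Z_j$, with a fresh $Z_j\sim\cN(0,I)$.

By induction, both $(M,S_j,W_{j-1})$ and $(M,S_j,W_j)$ have the law of $(M,S,W)$. Moreover, $G_j$ has law $\cN(0,\tau I)$ given the past. The vectors $G_1,Z_1,G_2,Z_2,\ldots$ are therefore independent of each other and of $(M,W_0)$.

Let $V^*=\hat V(M,W_0)$. Each $V_j$ is within $\delta$ of both $\hat V(M,W_{j-1})$ and $\hat V(M,W_j)$, so $\|V_j-V^*\|\le2j\delta$. The definition of $V$ gives $U_j=\lambda V_j+S_j/\tau$. Together with \eqref{eq:G}, this yields
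\[
U_j-V^*=\frac{W_{j-1}-V^*+G_j}{\tau}+E_j,\qquad\|E_j\|=O(j\epsilon^{1/4}).
\]
Substitute $W_{j-1}=U_{j-1}+Z_{j-1}$ for $j\ge2$, and note that $\|W_0-V^*\|=\|\rho\|/\lambda\le1/\lambda$. After $k$ steps,
\[
d_k:=\|U_k-V^*-\Gamma_k\|\le\frac{\tau^{-k}}{\lambda}+O(k^2\epsilon^{1/4}),\qquad
\Gamma_k=\sum_{j=1}^k\frac{G_j}{\tau^{k-j+1}}+\sum_{j=1}^{k-1}\frac{Z_j}{\tau^{k-j}} .
\]
The vector $\Gamma_k$ has law $\cN(0,\sigma_k^2I)$ and is independent of $(M,V^*)$. As $k\to\infty$,
\[
\sigma_k^2\to\frac{\tau+1}{\tau^2-1}=\frac1P .
\]

\emph{Step 5: conclusion.} Take $X$ and $Z$ independent of the chain. The pair $(M,U_k)$ has the law of $(M,U)$, so two applications of (F3) give
\begin{align*}
I(X;X+W|M)&=h(X+U_k+Z|M)-h(U_k+Z|M)\\
&\le I(X;X+V^*+\Gamma_k+Z|M)+2nd_k\\
&\le I(X;X+\Gamma_k+Z)+2nd_k\\
&\le n\,\sC\left(\frac{P'}{1+\sigma_k^2}\right)+2nd_k .
\end{align*}
Choose $k=\lceil\epsilon^{-1/16}\rceil$. As $\epsilon\to0$, the bound on $d_k$ tends to zero and $1/(1+\sigma_k^2)\to P/(1+P)$, independently of $n$ and $Q$.\epf

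We now prove \eqref{eq:face}. Let $R\in\cC_\infty$ have total rate $\sC(\Pi)$, and fix $\epsilon>0$ and $\cB\subseteq\cL$. Choose $Q$ so large that
\[
\frac12\log\frac{(\sqrt Q+\sqrt\Pi)^2+1+P(\cL)}{Q}\le\frac\epsilon2 .
\]
For a code on this channel, center the uninformed inputs as before, and let $U=S+\sum_{k\in\cK}X_k$, $W=U+Z$, and $X=\sum_{l\in\cB}X_l$. Then $\|U-S\|^2\le\Pi$, $\|X\|^2\le P(\cB)$, and $h(Y)\le h(S)+n\epsilon/2$. Since $R\in\cC(Q)$, Fano's inequality provides a code for which
\begin{align*}
n(\sC(\Pi)-\epsilon/2)&\le I(M_\cK,M_\cL;Y)=h(Y)-h(W|M_\cK),\\
n(R(\cB)-\epsilon)&\le I(M_\cB;Y|M_\cK,M_{\cL\setminus\cB})=I(X;X+W|M_\cK).
\end{align*}
The first line verifies the hypothesis of Lemma~\ref{lem:rigid} with $M=M_\cK$ and $P=\Pi$. The second then gives
\[
R(\cB)\le\sC\left(\frac{\Pi\,P(\cB)}{1+\Pi}\right)+\eta(\epsilon)+\epsilon .
\]
Letting $\epsilon\to0$ completes the proof.\hfill$\blacksquare$

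\end{document}
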